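\documentclass[10pt, conference]{IEEEtran}
\usepackage{amsmath,amssymb}
\newcommand{\GG}{\mathfrak{G}}
\newcommand{\RR}{\mathcal{R}}
\newcommand{\head}[1]{\par\smallskip\noindent\textbf{#1}}
\begin{document}

\title{On the Coding Gain over Half-Integer Routing in Undirected Multicast Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how far the bounds of Al-Bashabsheh and Yongacoglu on network coding gain can be improved for half-integer routing. The setting is one multicast session in an undirected network with integer capacities. With three terminals, their bound asymptotically guarantees $3/4$ of the coding capacity $\gamma$. We show that half-integer routing always achieves $(5\gamma-1)/6$, and we construct networks of arbitrarily large capacity in which it achieves at most $7\gamma/8$. The worst gain at large capacity therefore lies between $8/7$ and $6/5$. For every number of terminals $t\ge3$, we show that the worst gain at large capacity is strictly below their bound $2(t-1)/t$ for half-integer routing, whereas for integer routing it is at least that bound.
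\end{abstract}

\section{Introduction}

The coding gain $\GG$ of a network is the ratio of its coding capacity \cite{ACLY} to its routing capacity. It depends on how finely routing may divide a message. For undirected multicast, Li and Li \cite{LL} (see also \cite{LLL}) proved that the gain is at most $2$ once half-integer routing is allowed. Al-Bashabsheh and Yongacoglu \cite{AY} sharpened this to $4/3$ for three terminals and $2(t-1)/t$ for $t$ terminals. Their arguments apply to half-integer routing, up to rounding terms that vanish as the capacity grows. Both works compare routing with the edge connectivity of the terminals. A cycle shows that this comparison can give nothing better.

Later progress concerns fractional routing, where the worst gain equals the integrality gap of the bidirected cut relaxation for Steiner trees \cite{AC}. This gap was shown to be below $2$ in \cite{BGT} and at most $1.898$ in \cite{PT}. With $t$ terminals it is at least $6(t-1)/(5t-4)$, which is $12/11$ for $t=3$ \cite{Vic}. The upper bounds pass through linear programming duality and do not produce routings of a fixed block length. To our knowledge, the constants of \cite{AY} have remained the best ones for half-integer routing. For integer routing, planar graphs are known to give a ratio approaching $2$ between fractional and integer tree packing \cite{ACJ}.

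We show that the constants of \cite{AY} can be lowered at block length two, and we give a limit on the improvement. Let $\GG^*(t)$ be the worst gain with $t$ terminals as the coding capacity tends to infinity. For half-integer and integer routing with three terminals we obtain
\[
\frac87\le \GG^*_{\frac12}(3)\le\frac65<\frac43=\GG^*_i(3).
\]
We also prove $\GG^*_{\frac12}(4)\le 18/13$, and $\GG^*_{\frac12}(t)\le2(t-2)/(t-1)$ for $t\ge5$. The last bound still tends to $2$, and we do not determine the exact value of $\GG^*_{\frac12}(3)$. We do show that fractional routing with three terminals achieves $7/8$ of the edge strength, which is an upper bound on the coding capacity. Any example beyond $8/7$ must therefore exploit the restriction on block length.

The main step is Lemma 1. It finds many paths from the source to relays that can be deleted without lowering the connectivity of the receivers, and whose last vertices can then serve as branching points of Steiner trees.

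Section II fixes the notation. Section III proves the routing bounds, first for three terminals and then for any number, and ends with the examples. Two auxiliary facts are proved in the Appendix.

\section{Definitions}

A network is a finite connected multigraph $G(V,E)$ whose edges have unit capacity, shared between the two directions. Larger integer capacities are represented by parallel edges. There is a source $s$ and a set of receivers $\RR\subseteq V-s$. The vertices of $A=\RR\cup\{s\}$ are the \textit{terminals}, and the other vertices are \textit{relays}. We put $t=|A|$ and assume $t\ge3$.

An \textit{$A$-Steiner tree} is a subtree that contains $A$. Let $nG$ be obtained by replacing each edge with $n$ parallel copies, and let $\nu(G)$ be the largest number of edge disjoint $A$-Steiner trees. The integer, half-integer and fractional routing capacities are
\[
\pi_i=\nu(G),\quad \pi_{\frac12}=\frac{\nu(2G)}2,\quad \pi_f=\sup_n\frac{\nu(nG)}n .
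\]
The coding capacity is denoted by $\gamma$. Dividing it by these three capacities gives the gains $\GG_i$, $\GG_{\frac12}$ and $\GG_f$. For each kind of routing, $\GG^*(t)$ is the limit, as $\gamma_0\to\infty$, of the supremum of $\GG$ over networks with $t$ terminals and $\gamma\ge\gamma_0$.

For $X\subseteq V$, $d_G(X)$ counts the edges with exactly one end in $X$. The largest number of edge disjoint $u$--$v$ paths is $\lambda_G(u,v)$. A vertex set is \textit{$h$-edge connected} in $G$ if $\lambda_G(u,v)\ge h$ for any two of its members, and $\lambda$ is the largest such $h$ for $A$. The \textit{edge strength} is
\[
\eta=\min_{\mathcal P}\frac{E_G(\mathcal P)}{|\mathcal P|-1}.
\]
Here $\mathcal P$ ranges over partitions of $V$ into at least two parts that each contain a terminal, and $E_G(\mathcal P)$ counts the edges between different parts. We write $\mu(G)$ for the least number of edges whose deletion puts all terminals in different components.

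A \textit{flow} assigns an integer to each edge, relative to a fixed reference direction. It is a \textit{unit flow} if all its values lie in $\{-1,0,1\}$. The \textit{supply} at a vertex is the net outflow there. Every flow decomposes into directed cycles and directed paths from vertices of positive supply to vertices of negative supply. In the \textit{residual graph} of a unit flow, an edge may be traversed from $u$ to $v$ unless it already carries a unit from $u$ to $v$.

To \textit{split off} two edges $xv$ and $vz$ at $v$ is to replace them with one edge $xz$.

\section{Bounds on Routing Rates in Terms of Edge Strength}

The only upper bound on coding that we need is $\gamma\le\eta$, proved in \cite{LL}. Partitions into two parts give $\eta\le\lambda$, and $\eta\ge1$ because $G$ is connected. When $t=3$, the number $2\eta$ is an integer. In that case also $\eta\ge3\lambda/4$, since at least $\lambda$ edges leave each part.

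It is convenient to give all terminals the same degree. For a positive integer $h\le\lambda$, form $G_h$ by joining each terminal to a new vertex with $h$ parallel edges. The new vertices become the source and the receivers, and the old terminals become relays. The terminals of $G_h$ have degree $h$ and are $h$-edge connected. Contracting the new edges shows that $\nu(2G)\ge\nu(2G_h)$. Part A of the Appendix shows that
\begin{equation}
\mu(G_h)\ge(t-1)\min\{\eta,h\}. \label{eq:mu}
\end{equation}

\subsection{Networks with Three Terminals}

\head{Theorem 1}: \textit{Every network with three terminals satisfies}
\begin{align}
\pi_{\frac12}&\ge\frac12\left(\lambda+\left\lfloor\frac{2\eta+1}{3}\right\rfloor\right), \label{eq:half}\\
\pi_f&\ge\frac{3\lambda+4\eta}{8}. \label{eq:frac}
\end{align}

The proof needs one known theorem and one lemma. We state the lemma for all $t$, since it is used again in Section III-B.

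\head{Theorem 2} (Gomory and Hu \cite{GH}; see \cite[Sec.~15.4]{Sch}): \textit{For any graph $L$ and nonempty $\RR\subseteq V(L)$, there is a tree $T$ with vertex set $\RR$ such that, for each edge $uv$ of $T$, the vertex sets of the two components of $T-uv$ can be separated in $L$ by deleting $\lambda_L(u,v)$ edges.}

\head{Lemma 1}: \textit{Let $H$ be a network whose $t\ge3$ terminals have degree $h$ and are $h$-edge connected. Let $g\ge0$ be an integer with}
\begin{equation}
3(g-1)<2\mu(H)-(2t-3)h. \label{eq:g}
\end{equation}
\textit{Then there are edge disjoint paths $P_1,\dots,P_g$ from $s$ to relays $y_1,\dots,y_g$, not necessarily distinct, such that the graph $H'$ obtained by deleting their edges has the following properties.}
\begin{itemize}
\item[(i)] \textit{$\RR$ is $h$-edge connected in $H'$.}
\item[(ii)] \textit{$H'$ has a unit flow $K$ whose supply is $h-g$ at $s$, is $2|\{i:y_i=v\}|$ at each relay $v$, and is nonpositive on $\RR$.}
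\end{itemize}

\head{Proof}: We construct the paths one at a time. Suppose that $P_1,\dots,P_j$, the remaining graph $H_j$ and a flow $K_j$ satisfy (i) and (ii) with $j$ in place of $g$. Let $X_j$ be the set of vertices from which $\RR$ cannot be reached in the residual graph of $K_j$ in $H_j$. We maintain one more property:
\begin{itemize}
\item[(iii)] for $i\le j$, every vertex of $P_i$ other than $y_i$ lies in $X_j$.
\end{itemize}
For $j=0$, take $K_0$ to be a unit flow of value $h$ from $s$ to a receiver. Now let $j<g$, and write $X=X_j$.

\textit{Step 1: the cut around $X$.} The source has degree $h-j$ in $H_j$, and all these edges carry flow away from it. Hence $s\in X$. Clearly $X\cap\RR=\emptyset$. By the definition of $X$, every edge of $H_j$ with exactly one end in $X$ carries a unit out of $X$. If $m$ of the indices $i\le j$ have $y_i\in X$, summing the supplies gives $d_{H_j}(X)=h-j+2m$. By (iii), exactly $j-m$ deleted edges leave $X$. Therefore
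\begin{equation}
d_H(X)=h+m\le h+j. \label{eq:dX}
\end{equation}

A path decomposition of $K_j$ has $h-j$ paths that start at $s$. Stop each of them at its first vertex outside $X$, and call the resulting family $\mathcal Q$. Every edge of a path in $\mathcal Q$ has an end in $X$, and so does every edge of $P_1,\dots,P_j$. Thus $H-X$ is a subgraph of $H_j$ that shares no edge with the paths of $\mathcal Q$.

\textit{Step 2: connectivity outside $X$.} Apply Theorem 2 to $H-X$ and $\RR$, obtaining a tree $T$ with $t-2$ edges. Its $t-2$ cuts, together with the edges leaving $X$, separate all terminals of $H$ from one another. By (\ref{eq:dX}),
\[
\mu(H)\le h+j+\sum_{uv\in E(T)}\lambda_{H-X}(u,v).
\]
Consequently the total deficit
\[
D=\sum_{uv\in E(T)}\bigl(h-\lambda_{H-X}(u,v)\bigr),
\]
whose terms are nonnegative, is at most $(t-1)h+j-\mu(H)$. Since $j\le g-1$, condition (\ref{eq:g}) gives
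\begin{equation}
2D<h-j=|\mathcal Q|. \label{eq:D}
\end{equation}

\textit{Step 3: repairing the deficit.} Initially call all paths of $\mathcal Q$ \textit{reserved}. At any stage, let $L$ be $H_j$ without the edges of the reserved paths, so that $L\supseteq H-X$. Suppose that $\lambda_L(u,v)<h$ for some edge $uv$ of $T$. Take a maximum unit flow $f$ from $u$ to $v$ in $L$. By (i), $f$ has an augmenting path in $H_j$, and this path must meet a reserved path.

Let $x$ and $x'$ be the first and last vertices of the augmenting path that lie on reserved paths, say on $Q$ and $Q'$. Its segments from $u$ to $x$ and from $x'$ to $v$ lie in $L$. Release $Q$ and $Q'$, which may be equal, so that their edges join $L$. These edges carry no $f$-flow, and they connect $x$ to $x'$ because both paths contain $s$. Hence $f$ has an augmenting path in the new $L$, and $\lambda_L(u,v)$ has increased.

After at most $D$ such operations, $\lambda_L(u,v)\ge h$ for all edges $uv$ of $T$. Every cut that splits $\RR$ separates the ends of some edge of $T$, so $\RR$ is now $h$-edge connected in $L$. At most $2D$ paths were released. By (\ref{eq:D}), some path is still reserved. Take it as $P_{j+1}$, and let $y_{j+1}$ be its last vertex. Then $H_{j+1}\supseteq L$, which proves (i).

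\textit{Step 4: the new flow.} The vertex $y_{j+1}$ lies outside $X$, so it is not $s$. It is not a receiver, because by (i) every receiver retains all its $h$ edges. Remove the unit on $P_{j+1}$ from $K_j$. This lowers the supply at $s$ by one and raises the supply at $y_{j+1}$ by one.

Since $y_{j+1}\notin X$, the residual graph of $K_j$ has a path from $y_{j+1}$ to $\RR$. All its vertices lie outside $X$, so it uses no edge of $P_{j+1}$. Sending a unit along it gives a flow $K_{j+1}$ satisfying (ii). Every edge of $H_{j+1}$ that leaves $X$ still carries a unit outward. Thus $X\subseteq X_{j+1}$, and (iii) follows. $\blacksquare$

\head{Proof of Theorem 1}: \textit{Half-integer routing.} Let $H=G_\lambda$, with receivers $b$ and $c$, and let $g=\lceil4\eta/3\rceil-\lambda\ge0$. By (\ref{eq:mu}) we have $\mu(H)\ge2\eta$, so Lemma 1 applies with $h=\lambda$. Let $k_b$ and $k_c$ be the amounts that $K$ delivers to $b$ and $c$. Both are at most $\lambda$, and $k_b+k_c=\lambda+g$. By (i), $H'$ also has a unit flow $F$ of value $\lambda$ from $c$ to $b$.

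We use the sum and difference device for two-commodity flows \cite{Hu,Sak}. On every edge,
\[
|K+F|+|K-F|=2\max\{|K|,|F|\}\le2 .
\]
Hence the paths in decompositions of $K+F$ and $K-F$ can all be placed edge disjointly in $2H'$. The only sink of $K+F$ is $b$, and its supply at $c$ is $\lambda-k_c$. The only sink of $K-F$ is $c$, and its supply at $b$ is $\lambda-k_b$. At all other vertices both flows have the supplies of $K$. We obtain
\begin{itemize}
\item two $y_i$--$b$ paths and two $y_i$--$c$ paths for each $i$, and
\item $\lambda-g$ paths of each of the kinds $s$--$b$, $s$--$c$ and $b$--$c$.
\end{itemize}
The first group, with the two copies of each $P_i$, forms $2g$ connected subgraphs containing all terminals. The second group contains $\lfloor3(\lambda-g)/2\rfloor$ disjoint pairs of paths of different kinds, and each such pair also connects the terminals. All these subgraphs are edge disjoint in $2H$. Therefore
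\[
\nu(2G)\ge\left\lfloor\frac{3\lambda+g}{2}\right\rfloor
=\lambda+\left\lfloor\frac{\lceil4\eta/3\rceil}{2}\right\rfloor .
\]
As $4\eta$ is an integer, $\lceil4\eta/3\rceil=\lfloor(4\eta+2)/3\rfloor$. This gives (\ref{eq:half}).

\textit{Fractional routing.} We now work in $G$ and name the terminals $1,2,3$. Throughout, $\{i,j,k\}=\{1,2,3\}$. A \textit{tripod} consists of a vertex, its center, and three paths, its legs, from the center to the three terminals. Legs may be trivial or may overlap, and edge usage is counted with multiplicity.

Consider the linear program that gives nonnegative weights to tripods and to paths between distinct terminals, with load at most $1$ on every edge. For each terminal $i$, the paths with an end at $i$ and all the tripods must together have weight exactly $\lambda$. The objective is to maximize the total tripod weight $\tau$. The construction above with $g=0$, at weight $1/2$ per path, shows that the program is feasible. Fix an optimal solution. Each of the three kinds of paths has weight $(\lambda-\tau)/2$. Pairing paths of different kinds gives
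\begin{equation}
\pi_f\ge\tau+\frac{3(\lambda-\tau)}4=\frac{3\lambda+\tau}{4}. \label{eq:tau}
\end{equation}
If $\tau=\lambda$ we are done, so assume $\tau<\lambda$.

An optimal dual solution consists of edge lengths $\ell\ge0$ and real numbers $p_1,p_2,p_3$. Put $x_i(v)=p_i+\mathrm{dist}_\ell(v,i)$. The dual constraints imply that, at every vertex,
\begin{equation}
x_j+x_k\ge0,\qquad x_1+x_2+x_3\ge1. \label{eq:dual}
\end{equation}
By complementary slackness, edges of positive length have load $1$, and all paths and legs of positive weight are shortest paths. Moreover, $x_j+x_k=0$ along every $j$--$k$ path of positive weight, and $x_1+x_2+x_3=1$ at the center of every tripod of positive weight. We discard the objects of weight zero.

Let $X_i=\{v:x_j(v)+x_k(v)>0\}$. These three sets cover $V$ by (\ref{eq:dual}). Since $\tau<\lambda$, there is a $j$--$k$ path, so $j,k\notin X_i$. It follows that terminal $i$ lies in $X_i$ and in neither of the other sets. An edge leaving $X_i$ has positive length, and hence load $1$. We can therefore compute $d_G(X_i)$ by counting weighted crossings.

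Along a shortest path toward $j$ or $k$, the sum $x_j+x_k$ does not increase. Such a path crosses the cut once if it starts in $X_i$, and otherwise not at all. Next consider the leg from a center $y$ to $i$. If it contains a vertex $v\notin X_i$, then
\[
x_i(v)\ge1\ge x_i(y)=x_i(v)+\mathrm{dist}_\ell(y,v).
\]
The segment from $y$ to $v$ thus has length zero and lies wholly outside $X_i$. So this leg crosses once if $y\notin X_i$, and otherwise not at all. In total, the paths contribute $\lambda-\tau$. A tripod crosses twice if its center lies in $X_i$, and once otherwise. Writing $\tau(Z)$ for the weight of the tripods centered in $Z$, we get
\[
d_G(X_i)=\lambda+\tau(X_i).
\]

Let $W=X_1\cap X_2\cap X_3$. It contains no terminal, so $d_G(W)\ge3\tau(W)$. Also $\sum_i\tau(X_i)\le2\tau+\tau(W)$. As in multiway cut rounding \cite{CKR}, order the terminals at random, and assign each vertex $v$ to the first member of $\sigma(v)=\{i:v\in X_i\}$. This partition separates the three terminals. An edge $uv$ joins different parts with probability
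\[
\frac{|\sigma(u)\triangle\sigma(v)|}{|\sigma(u)\cup\sigma(v)|}\le\frac{|\sigma(u)\triangle\sigma(v)|}{2}.
\]
If exactly one end lies in $W$, the left denominator is $3$, and the inequality has slack at least $1/6$. Taking expectations,
\[
2\eta\le\frac12\sum_i d_G(X_i)-\frac{d_G(W)}6\le\frac{3\lambda}2+\tau .
\]
Substituting this in (\ref{eq:tau}) proves (\ref{eq:frac}). $\blacksquare$

\head{Corollary 1}: \textit{Every network with three terminals satisfies}
\[
\pi_{\frac12}\ge\frac{5\gamma-1}{6},\qquad \GG_{\frac12}\le\frac43,\qquad \GG_f\le\frac87 .
\]
\head{Proof}: Since $2\eta$ is an integer, the floor in (\ref{eq:half}) is at least $(2\eta-1)/3$. With $\lambda\ge\eta$ this gives $\pi_{\frac12}\ge(5\eta-1)/6$, which is at least $3\eta/4$ when $\eta\ge2$. For $\eta\in\{1,3/2\}$, (\ref{eq:half}) and $\lambda\ge\lceil\eta\rceil$ give $\pi_{\frac12}\ge\eta$. Finally, (\ref{eq:frac}) gives $\pi_f\ge7\eta/8$. Now use $\gamma\le\eta$. $\blacksquare$

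\subsection{Networks with Any Number of Terminals}

With more than two receivers, splitting off takes the place of the sum and difference device. It must respect the direction of the flow $K$. The next lemma allows this. Its proof is a standard uncrossing argument of the kind used in \cite{Fra}, and is given in part B of the Appendix.

\head{Lemma 2}: \textit{Let all degrees of a graph be even, and let $\RR$ be $2h$-edge connected in it. Suppose that $v\notin\RR$ has no loop and that its edges are divided into two nonempty classes. Then some pair consisting of one edge from each class can be split off at $v$ so that $\RR$ remains $2h$-edge connected.}

\head{Theorem 3}: \textit{For a network with $t\ge3$ terminals, put $h=\lfloor\eta\rfloor$ and $g=\lceil h/3\rceil$. Then}
\[
\pi_{\frac12}\ge\frac12\min\left\{\left\lfloor\frac{th+g}{t-1}\right\rfloor,\left\lfloor\frac{(t-1)h}{t-2}\right\rfloor\right\}.
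\]
\head{Proof}: We rely on the classical condition for packing spanning trees.

\head{Theorem 4} (Nash-Williams \cite{NW}, Tutte \cite{Tut}): \textit{A multigraph has $k$ edge disjoint spanning trees if and only if, for every $p\ge2$, each partition of its vertices into $p$ parts has at least $k(p-1)$ edges between different parts.}
\smallskip

Let $k$ be the minimum in Theorem 3, and note that $h\le k\le2h$ and $g\le h$. Take $H=G_h$. By (\ref{eq:mu}) we have $\mu(H)\ge(t-1)h$, so (\ref{eq:g}) holds. Let $P_i$, $y_i$, $H'$ and $K$ be given by Lemma 1, and put $n_v=|\{i:y_i=v\}|$.

Orient $2H'$ as follows. If an edge carries $K$-flow, direct both copies along the flow. Otherwise direct them oppositely. Then outdegree minus indegree equals $2(h-g)$ at $s$ and $4n_v$ at a relay $v$. All degrees are even, and $\RR$ is $2h$-edge connected in the underlying undirected graph.

A vertex outside $\RR$ that has an entering edge also has a leaving edge. While such a vertex exists, use Lemma 2 to split off an entering edge with a leaving edge. Direct the new edge consistently, and delete it if it is a loop. This preserves outdegree minus indegree everywhere and reduces the number of edges. At the end, no vertex outside $\RR$ has an entering edge. Thus $s$ has exactly $2(h-g)$ edges, each relay $v$ has exactly $4n_v$ edges, and all these edges end in $\RR$.

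Now split off all these remaining edges in pairs, using Lemma 2 with arbitrary classes and keeping any loops. We obtain a $2h$-edge connected multigraph $M$ on $\RR$ whose edges represent edge disjoint trails of $2H'$. Call the $h+g$ edges created in this second stage \textit{marked}. Of these, $h-g$ represent trails through $s$. For each relay $v$, another $2n_v$ represent trails through $v$. Add to each of the latter its own copy of a path $P_i$ with $y_i=v$. Every marked edge now represents a connected subgraph that contains $s$, and all the represented subgraphs are edge disjoint in $2H$.

Put $z=\max\{0,k-h-g\}$, so that $z\le h-g$. Remove from $M$ a set of $z$ marked edges created at $s$, and cut their trails at $s$. This gives $2z$ spare trails from $s$ to $\RR$. In the remaining graph, a partition into $p$ parts, $2\le p\le t-1$, has at least $ph-z$ crossing edges. Since $k\ge h$,
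\[
ph-k(p-1)\ge(t-1)h-k(t-2)\ge z .
\]
The last inequality follows from $k(t-2)\le(t-1)h$ if $z=0$, and from $k(t-1)\le th+g$ otherwise. Theorem 4 therefore provides $k$ edge disjoint spanning trees on $\RR$.

Choose these trees so that as many as possible contain a marked edge. If all do, we are done. Otherwise let $T_0$ be one that does not. Then no tree $T_1$ contains two marked edges. Indeed, if $e$ were one of two such edges, we could exchange it with an edge of the path in $T_0$ between the ends of $e$ that joins the two components of $T_1-e$. Both resulting trees would contain a marked edge.

There are $h+g-z$ marked edges and $2z$ spare trails, at least $k$ objects in all, and each tree uses at most one of them. So every tree without a marked edge can be given an unused marked edge or a spare trail of its own. This connects it to $s$. We obtain $k$ edge disjoint connected subgraphs of $2H$, each containing all terminals. $\blacksquare$

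\head{Corollary 2}: \textit{Let $\rho_3=6/5$, $\rho_4=18/13$, and $\rho_t=2(t-2)/(t-1)$ for $t\ge5$. Every network with $t\ge3$ terminals satisfies}
\[
\pi_{\frac12}\ge\frac{\gamma}{\rho_t}-\frac43,\qquad \GG_f\le\rho_t .
\]
\head{Proof}: We have
\[
\frac2{\rho_t}=\min\left\{\frac{3t+1}{3(t-1)},\frac{t-1}{t-2}\right\}\le\frac53 .
\]
Theorem 3 then gives $2\pi_{\frac12}\ge(2/\rho_t)(\eta-1)-1$, and so $\pi_{\frac12}\ge\eta/\rho_t-4/3$. Apply this to $nG$, whose edge strength is $n\eta$, and let $n\to\infty$ to get $\pi_f\ge\eta/\rho_t$. Both claims follow from $\gamma\le\eta$. $\blacksquare$

\subsection{Examples}

We may assume that every leaf of a Steiner tree is a terminal. Cutting such a tree at the terminals divides it into \textit{pieces}, which are subtrees whose leaves are exactly their terminals. If a piece $S$ has $a(S)$ terminals, call $a(S)-1$ its \textit{value}. The values of the pieces of one Steiner tree sum to $t-1$.

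\textit{Example 1 (integer routing)}: We show that block length two is necessary for the improvements above. The use of planarity to obstruct tree packing is due to Aazami, Cheriyan and Jampani \cite{ACJ}, and the grid resembles the three-terminal instances of \cite{Vic}. We include this version for its explicit code and exact count.

Fix $h\ge1$. For $0\le i<h$, let row $i$ be the path
\[
u_{i,1},\,w_{i,1},\,u_{i,2},\,w_{i,2},\,\dots,\,w_{i,h-i-1},\,u_{i,h-i},
\]
and join each $w_{i,j}$ to $u_{i+1,j}$. Attach an input edge to each $u_{0,j}$, a left output edge to each $u_{i,1}$, and a right output edge to each $u_{i,h-i}$. The result is a planar triangular grid in which every vertex has degree three.

Feed bits $a_1,\dots,a_h$ to the inputs. Each $u$-vertex forwards its bit to the left and to the right. Each $w$-vertex sends the sum modulo $2$ of its two bits to the next row. The bit at $u_{i,j}$ is then a combination of $a_j,\dots,a_{j+i}$ in which $a_j$ and $a_{j+i}$ have coefficient $1$. Hence the left outputs determine the inputs, and so do the right outputs.

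Chain $t-2$ such grids, using the right outputs of each, in planar order, as the inputs of the next. Join the first inputs to $s$, and join each of the $t-1$ remaining groups of outputs to its own receiver. All terminals have degree $h$ and lie on the outer face. The code shows that $\gamma=\lambda=h$.

Consider the pieces of $k$ edge disjoint Steiner trees. A relay has degree three, so it belongs to at most one piece. Suppose that $m$ pieces have three or more terminals. Contract the relays of each of these pieces to one vertex, and add a vertex in the outer face adjacent to all terminals. These $m+1$ vertices and the terminals form a simple bipartite planar graph, which has at most $2(t+m+1)-4$ edges. It follows that $\sum_S(a(S)-2)\le t-2$. The terminal degrees give $\sum_S a(S)\le th$. Adding these inequalities gives $2k(t-1)\le th+t-2$, that is,
\begin{equation}
\pi_i\le\left\lfloor\frac{th+t-2}{2(t-1)}\right\rfloor . \label{eq:int}
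\end{equation}

Kriesell \cite{Kri} proved that three terminals that are $\lfloor(8k+3)/6\rfloor$-edge connected admit $k$ edge disjoint Steiner trees. This gives $\pi_i\ge\lfloor(3\lambda+1)/4\rfloor$ and matches (\ref{eq:int}) for $t=3$. Thus, among three-terminal networks with $\gamma=h$, the least value of $\pi_i$ is exactly $\lfloor(3h+1)/4\rfloor$.

\textit{Example 2 (half-integer routing)}: Let $\lambda$ and $2\eta$ be positive integers with $3\lambda/4\le\eta\le\lambda$. Every three-terminal network has parameters of this form. We construct one with these parameters for which $\gamma=\eta$ and
\begin{equation}
\pi_{\frac12}\le\frac12\left\lfloor\frac{3\lambda+4\eta+1}{4}\right\rfloor . \label{eq:ex}
\end{equation}

We use three kinds of blocks. A \textit{triangle} has one edge between each pair of terminals. A \textit{star} has one relay adjacent to all three terminals. A \textit{butterfly} is the network of Example 1 with $t=3$ and $h=2$. It has one relay adjacent to each pair of terminals, and a hub adjacent to these three relays. The connectivities of the blocks are $2$, $1$ and $2$. They support the rates $3/2$, $1$ and $2$, the first two by routing.

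Put $q=2\lambda-2\eta$, and write $4\eta-3\lambda=2p+r$ with $r\in\{0,1\}$. Take $q$ triangles, $r$ stars and $p$ butterflies that share the terminals and nothing else. The connectivity is $2q+r+2p=\lambda$. Using the blocks separately achieves the rate $3q/2+r+2p=\eta$. The partition that makes each receiver a singleton part has $3q+2r+4p=2\eta$ crossing edges. So the edge strength and the coding capacity both equal $\eta$.

Now take $k$ edge disjoint Steiner trees in the doubled network. Their pieces have total value $2k$, and each piece lies in one block. The pieces in a doubled triangle have total value at most $6$, and those in a doubled star at most $4$.

In a butterfly, give length $1/2$ to the six edges at the terminals and length $1/4$ to the three edges at the hub. A piece with two terminals has length at least $1$. A piece with three terminals must pass through the hub, so it has length at least $2$. The doubled butterfly has total length $15/2$. Since values are integers, its pieces have total value at most $7$. This rounding loss occurs separately in every butterfly, so it does not fade as the capacity grows. Altogether,
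\[
2k\le6q+4r+7p=\frac{3\lambda+4\eta+r}{2},
\]
which proves (\ref{eq:ex}).

In particular, take $\lambda=\eta=h$. Then $\gamma=h$ and $\pi_{\frac12}\le\frac12\lfloor(7h+1)/4\rfloor$, which is at most $7\gamma/8$ for every even $h$. For $h\in\{1,2,3,4,6,7,10\}$, these networks attain (\ref{eq:half}) with equality.

\head{Corollary 3}: \textit{The largest value of $\GG_{\frac12}$ over all three-terminal networks is $4/3$. At large capacity,}
\[
\frac87\le\GG^*_{\frac12}(3)\le\frac65,\qquad \GG^*_i(3)=\frac43,
\]
\textit{and for every $t\ge3$,}
\[
\GG^*_{\frac12}(t)\le\rho_t<\frac{2(t-1)}{t}\le\GG^*_i(t).
\]
\head{Proof}: The upper bounds follow from Corollaries 1 and 2 and from Kriesell's theorem. Example 2 with $h=2$ has $\GG_{\frac12}=4/3$. The remaining lower bounds follow from Examples 1 and 2 as $h\to\infty$. $\blacksquare$

\appendix

\subsection{Separating all terminals of $G_h$ takes at least $(t-1)\min\{\eta,h\}$ edges.}

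\head{Proof}: Consider a partition of $V(G_h)$ into $t$ parts, each containing one new terminal. Suppose that $j$ old terminals are separated from their new copies. This accounts for $jh$ crossing edges, which suffices if $j\ge t-1$. Otherwise the other $t-j\ge2$ old terminals lie in distinct parts. Restrict the partition to $V(G)$, and merge all remaining parts into one of these $t-j$ parts. By the definition of $\eta$, at least $(t-j-1)\eta$ edges of $G$ still cross. The total is at least $jh+(t-j-1)\eta\ge(t-1)\min\{\eta,h\}$. $\blacksquare$

\subsection{Some pair from different classes can be split off (Lemma 2).}

\head{Proof}: Say that a vertex set \textit{splits} $\RR$ if it contains some but not all of $\RR$. Call $Z$ \textit{tight} if $v\notin Z$, $Z$ splits $\RR$, and $d(Z)=2h$. All cuts are even. Hence splitting off $xv$ and $vz$ destroys the required connectivity only if some tight set contains both $x$ and $z$.

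We first show that if two tight sets $Z$ and $Z'$ contain a common neighbor of $v$, then their union is tight. An edge joins $Z\cap Z'$ to $v$, which lies outside $Z\cup Z'$. Counting edges therefore gives
\[
d(Z\setminus Z')+d(Z'\setminus Z)\le d(Z)+d(Z')-2<4h .
\]
So the two differences cannot both meet $\RR$, and we may assume $Z\cap\RR\subseteq Z'$. Then $Z\cap Z'$ and $Z\cup Z'$ both split $\RR$. Submodularity gives $d(Z\cap Z')+d(Z\cup Z')\le4h$, so both sets are tight.

Suppose now that no pair from different classes can be split off, and choose a tight set for each such pair. The pairs can be listed so that each one after the first shares an edge with an earlier one. Taking unions in this order produces a tight set $Z$ containing every neighbor of $v$. Then $Z\cup\{v\}$ splits $\RR$ and has only $2h-d(\{v\})<2h$ leaving edges, a contradiction. $\blacksquare$

\begin{thebibliography}{99}

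\bibitem{ACLY} R.~Ahlswede, N.~Cai, S.-Y.~R.~Li, and R.~W.~Yeung, ``Network information flow,'' \emph{IEEE Trans. Inf. Theory}, vol.~46, 2000.

\bibitem{LL} Z.~Li and B.~Li, ``Network coding in undirected networks,'' in \emph{Proc. Conf. Information Sciences and Systems}, 2004.

\bibitem{LLL} Z.~Li, B.~Li, and L.~C.~Lau, ``A constant bound on throughput improvement of multicast network coding in undirected networks,'' \emph{IEEE Trans. Inf. Theory}, vol.~55, 2009.

\bibitem{AY} A.~Al-Bashabsheh and A.~Yongacoglu, ``On the capacity bounds of undirected networks,'' arXiv:0804.4455, 2008.

\bibitem{AC} A.~Agarwal and M.~Charikar, ``On the advantage of network coding for improving network throughput,'' in \emph{Proc. IEEE Information Theory Workshop}, 2004.

\bibitem{BGT} J.~Byrka, F.~Grandoni, and V.~Traub, ``The bidirected cut relaxation for Steiner tree has integrality gap smaller than 2,'' in \emph{Proc. IEEE FOCS}, 2024.

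\bibitem{PT} P.~Paschmanns and V.~Traub, ``The bidirected cut relaxation for Steiner tree: Better integrality gap bounds and the limits of moat growing,'' arXiv:2602.19879, 2026.

\bibitem{Vic} R.~Vicari, ``Simplex based Steiner tree instances yield large integrality gaps for the bidirected cut relaxation,'' arXiv:2002.07912, 2020.

\bibitem{ACJ} A.~Aazami, J.~Cheriyan, and K.~R.~Jampani, ``Approximation algorithms and hardness results for packing element-disjoint Steiner trees in planar graphs,'' \emph{Algorithmica}, vol.~63, 2012.

\bibitem{GH} R.~E.~Gomory and T.~C.~Hu, ``Multi-terminal network flows,'' \emph{J. SIAM}, vol.~9, 1961.

\bibitem{Sch} A.~Schrijver, \emph{Combinatorial Optimization: Polyhedra and Efficiency}. Springer, 2003.

\bibitem{Hu} T.~C.~Hu, ``Multi-commodity network flows,'' \emph{Oper. Res.}, vol.~11, 1963.

\bibitem{Sak} M.~Sakarovitch, ``Two commodity network flows and linear programming,'' \emph{Math. Program.}, vol.~4, 1973.

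\bibitem{CKR} G.~C\u{a}linescu, H.~Karloff, and Y.~Rabani, ``An improved approximation algorithm for multiway cut,'' \emph{J. Comput. Syst. Sci.}, vol.~60, 2000.

\bibitem{Fra} A.~Frank, ``On a theorem of Mader,'' \emph{Discrete Math.}, vol.~101, 1992.

\bibitem{NW} C.~St.~J.~A.~Nash-Williams, ``Edge-disjoint spanning trees of finite graphs,'' \emph{J. London Math. Soc.}, vol.~36, 1961.

\bibitem{Tut} W.~T.~Tutte, ``On the problem of decomposing a graph into $n$ connected factors,'' \emph{J. London Math. Soc.}, vol.~36, 1961.

\bibitem{Kri} M.~Kriesell, ``Edge-disjoint trees containing some given vertices in a graph,'' \emph{J. Combin. Theory Ser. B}, vol.~88, 2003.

\end{thebibliography}

\end{document}
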